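# Maxout Attention Is Arcwise Pseudoconvex: A Global Theorem and Its Critical Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sampling Foundational Transformer (SFT) combines a maxout score with a leaky normalization to make attention easier to train. Its main theorem concerns the pseudoconvexity of one output entry, in one group of weights, without sampling. The proof applies only while no maximum or ReLU changes branch. We prove a global and joint theorem: any two settings of the query, key, relative and leaky weights are joined by a path along which a whole output row moves monotonically on a straight line. This holds for every input, width, number of heads and set of sampled keys, and it excludes spurious valleys for every pseudoconvex loss. The path cannot in general be straight in weight space. The theorem extends to training sets of $r$ rows, with distinct normalized queries and $k$ keys each, at score width $r(k+1)+1$. This order is optimal for every $r\ge2$, although width $r+1$ already gives full expressivity.

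## 1 Introduction

Transformers (Vaswani et al., 2017) are used on sequences, graphs and point clouds, but their training landscapes are only partly understood. Normalization is one obstacle, since it makes every attention output a ratio. V. A. Nguyen et al. (2024) designed SFT so that this ratio is piecewise linear-fractional. Their main result (Theorem 4.2 and Appendix B.2 there) is that the layer is componentwise pseudoconvex in certain groups of weights.

That result has four limitations. Its proof stays in one **cell**, an open convex region on which every maximum and ReLU keeps its branch. The groups of weights are varied separately. Sampling is excluded. Finally, it concerns a single output entry, whereas a training loss couples many.

We address all four without changing the layer. Ordinary pseudoconvexity fails across cells, even with two tokens, so we replace segments in weight space by arcs. Our contributions are:

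- A **global, joint** theorem for any pseudoconvex loss of one output row, with sampled keys and with no condition on the data or the width.
- The same theorem for **whole training sets** at score width $r(k+1)+1$. No width suffices for a softmax dot-product head.
- A **matching lower bound**: the critical width is $1$ for one row and $\Theta(rk)$ for two or more.
- A criterion, valid also at nonsmooth points, under which stationary points are global minimizers.

Formal statements and proofs are in Appendix B.

## 2 Related works

Our results connect attention optimization, landscape topology and moment maps.

**Optimization of Attention.** The closest work is V. A. Nguyen et al. (2024), and we know of no later strengthening of its theorem. Sahiner et al. (2022) derive convex programs for unnormalized attention, and Ergen et al. (2022) replace softmax by simplex-constrained weights. Yau et al. (2025) learn linear attention in polynomial time. Among recent guarantees for normalized attention, Petit et al. (2026) and Herty and Liu (2026) use a mean-field limit, while Gabet et al. (2026) assume Gaussian mixture data. We keep the normalization, allow a single head and make no distributional assumption.

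**Spurious Valleys.** Generalized convexity along arcs was studied by Avriel and Zang (1980). Freeman and Bruna (2017), Venturi et al. (2019) and Q. Nguyen (2021) study sublevel sets of fully connected networks, where about one neuron per sample removes spurious valleys. We borrow their strategy of lifting paths from output space. We also borrow, from them and from Haeffele and Vidal (2017), the use of a linear dependence to free a unit. In SFT, the required width turns out to be governed by the number of query–key pairs.

**Moment Maps.** The mean of an exponential family is the gradient of a convex potential (Wainwright and Jordan, 2008). The matching losses of Auer et al. (1996) use the same structure for monotone links. We find such a potential inside the key weights of SFT. Its minimizers are bounded using the determinantal argument of Ben-Tal and Teboulle (1990).

## 3 Background

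A **row** $i\in[r]$ consists of a query token $x_i\in\mathbb R^d$ and a list of at most $k$ key tokens $z_{ij}\in\mathbb R^d$. Rows may come from one sequence or from several. Without sampling, the keys are the tokens of the sequence. With sampling, they are the tokens or two-token mixtures returned by the sampler, whose weights and noise are arbitrary but fixed.

Write $\bar x=(x,1)$. A head of **score width** $m$ has $m$ **coordinates** $(q_l,w_l)\in\mathbb R^{d+1}\times\mathbb R^{d+1}$, the columns of $W_Q$ and $W_K$ with their biases. It computes

$$S_{ij}=\sum_{l=1}^m\max\big(\langle q_l,\bar x_i\rangle,\langle w_l,\bar z_{ij}\rangle\big),\qquad a_{ij}=\operatorname{ReLU}\big(\rho_{ij}(\omega)S_{ij}+\beta_{ij}(\omega)\big),$$

$$P_{ij}=\frac{a_{ij}}{c_i(\omega)+\sum_{j'}a_{ij'}},\qquad y_i=\sum_jP_{ij}v_{ij},\qquad v_{ij}=U\bar z_{ij}.$$

Here $\omega\in\mathbb R^{n_\omega}$ collects the relative and leaky weights. In SFT, $\rho=\mathbf R_{\rm mul}/\sqrt m$ and $\beta=\mathbf R_{\rm add}$, and $c_i$ is a positive constant plus Softplus terms. Our global theorem uses only that these functions are real analytic, with $\rho_{ij}>0$ and $c_i>0$.

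The variable $\theta\in\Theta$ consists of $\omega$ and all coordinates of all heads. As in the original theorem, the value maps $U$ and the feed-forward network (FFN) are fixed. Let $\Phi(\theta)$ list all outputs of all heads. It lies in the convex set

$$\mathcal Y=\prod_{\text{heads}}\ \prod_{i=1}^r\Big\{\sum_jP_jv_{ij}:P_j\ge0,\ \sum_jP_j<1\Big\}.$$

The objective is $\mathcal L=\ell\circ\Phi$, where the continuous function $\ell$ includes everything after attention. The original theorem treats an affine function of one row, possibly followed by GeLU.

A coordinate is **idle** if $q_l=w_l=0$. The queries are **separated** if there are affine functions $\chi_i$ with $\chi_i(x_i)=0$ and $\chi_i(x_{i'})\ge1$ for $i'\ne i$. Distinct unit vectors are separated by multiples of $1-\langle x,x_i\rangle$. Separation is preserved by injective affine maps, so it holds for distinct outputs of exact LayerNorm with nonzero gains.

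## 4 Method

### 4.1 Overview

The output of row $i$ depends on its attention weights only through the **moment** $M_i=\sum_ja_{ij}\bar z_{ij}$:

$$y_i=\frac{UM_i}{c_i+M_i[d+1]}.\tag{1}$$

It therefore suffices to control $d+1$ numbers per row, however many keys there are. We use two constructions to do so.

### 4.2 Key Tilting

Consider one row, and add the same vector $u$ to every $w_l$. Maximum and ReLU are monotone, so $a_j$ becomes $\phi_j(\langle u,\bar z_j\rangle)$ for a nondecreasing function $\phi_j$. The moment

$$u\longmapsto\sum_j\phi_j(\langle u,\bar z_j\rangle)\,\bar z_j$$

is then the gradient of a convex function on all of $\mathbb R^{d+1}$, across every cell boundary. A suitable tilt can thus compensate for changes in the other weights.

### 4.3 Control Block Construction

Several rows need independent tilts. Suppose the queries are separated and $|\langle u_i,\bar z_{i'j}\rangle|\le R$ for all $i,i',j$. Define a block $\Gamma_R(u_1,\dots,u_r)$ of $r+1$ coordinates:

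- Coordinate $i\le r$ has query function $2R\chi_i(x)-R$ and key function $\langle u_i,\bar z\rangle$.
- Coordinate $r+1$ has query function $\psi(x)=(r-1)R-2R\sum_i\chi_i(x)$ and constant key function $\min_i\psi(x_i)$.

On row $i$, coordinate $i$ returns its key. All other coordinates return their queries, and these sum to zero. By positive homogeneity, for $t\ge0$,

$$t\,\Gamma_R(u_1,\dots,u_r)\ \text{ contributes exactly }\ t\langle u_i,\bar z_{ij}\rangle\ \text{ to }S_{ij}.\tag{2}$$

### 4.4 Theoretical Analysis Summary

A differentiable $\ell$ is pseudoconvex if $\langle\nabla\ell(y),y'-y\rangle\ge0$ implies $\ell(y')\ge\ell(y)$. Such a function is quasiconvex, meaning that its sublevel sets are convex. Linear-fractional maps preserve these properties because they send segments monotonically onto segments. We extend this mechanism to the whole weight space.

**Definition 4.1.** A continuous path $\theta(s)$ from $\theta^0$ to $\theta^1$ is a **chord path** if

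$$\Phi(\theta(s))=(1-\tau(s))\Phi(\theta^0)+\tau(s)\Phi(\theta^1)$$

for a continuous nondecreasing $\tau$ running from $0$ to $1$. The layer is **arcwise pseudoconvex** if every two points of $\Theta$ are joined by a chord path. A **spurious valley** is a connected component of a set $\{\mathcal L<\gamma\}$ on which the infimum of $\mathcal L$ exceeds $\inf_\Theta\mathcal L$.

**Theorem 4.2 (informal).** *With or without sampling, the SFT layer is arcwise pseudoconvex jointly in its query, key, relative and leaky weights if either*

- *there is one row, at any width, or*
- *the queries are separated and $m\ge r(k+1)+1$.*

*Every pseudoconvex loss then has connected sublevel sets. From any initialization, a path of nonincreasing loss comes arbitrarily close to the optimal value.*

The proof in Appendix B.2 proceeds as follows:

- **Step 1:** Realize each admissible moment by a tilt of bounded norm.
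- **Step 2:** Join these tilts into a continuous path.
- **Step 3:** Interpolate the weights while the tilts keep the output on its chord.
- **Step 4:** For several rows, first free $r+1$ coordinates and install the control block.

Let the **critical width** $m^*(r,k)$ be the least $m_0$ such that no width $m\ge m_0$ admits a spurious valley. This ranges over continuous quasiconvex losses and over all instances with at most $r$ rows, separated queries and at most $k$ keys per row.

**Theorem 4.3.** *We have $m^*(1,k)=1$ for every $k$. For $r\ge2$ and $k\ge34$,*

$$\frac{rk}{224}<m^*(r,k)\le r(k+1)+1.$$

The lower bound, proved in Appendix B.4, uses only the square loss and point clouds on the unit sphere of $\mathbb R^3$.

### 4.5 Complexity Analysis

For $r\ge2$ separated queries, the widths required are:

- **Reaching all of $\mathcal Y$:** width $r+1$ suffices. Conversely, $\Phi$ is locally Lipschitz, so a head with $\dim\mathcal Y=rd$ needs $2m(d+1)+n_\omega\ge rd$.
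- **Escaping from a given point:** appending $r+1$ idle coordinates suffices.
- **Excluding all spurious valleys:** order $rk$ is sufficient and, in the worst case, necessary.

Sampling therefore has a benefit beyond speed. Keeping $k$ of $n$ tokens lowers the worst-case critical width from $\Theta(rn)$ to $O(rk)$.

## 5 Conclusion

We replaced a cellwise statement about one entry by a global, joint theorem about rows and training sets. We also determined, up to an absolute constant, the width at which it holds.

**Limitations and Future Works.**

- We prove that descent paths exist, but not that gradient descent follows them.
- The sampler, values and FFN are fixed. Averaging over sampler noise is not covered.
- A general FFN can make $\ell$ itself have spurious valleys. Corollary B.7 then says that attention adds none.
- We have not optimized the constants or run experiments.

## A Notations

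| Symbol | Meaning |
|---|---|
| $r,\ k,\ m$ | Number of rows, bound on keys per row, score width |
| $[m]$ | The set $\{1,\dots,m\}$ |
| $z[j],\ e_j$ | Entry $j$ of $z$, standard basis vector $j$ |
| $t_+$ | $\operatorname{ReLU}(t)$ |
| $\dot f$ | One-sided directional derivative of $f$ |

## B Theoretical Analysis

### B.1 Nonconvexity along Segments and in Softmax Attention

We first show why a global theorem must use curved paths.

**Theorem B.1.** *At every width, an SFT output entry can fail to be quasiconvex in $W_K$. It can also fail to be quasiconvex in the multiplicative relative weight, even inside one cell. Both failures persist after GeLU.*

*Proof.* Take $d=1$, keys $\pm1$, both values equal to $-1$, $\beta=0$ and a fixed leak $c$. The output is $y=-D/(D+c)$ with $D=a_1+a_2$.

For the first claim, take $q_l=0$, $w_l=(t,0)$ and $\rho_1=\rho_2=\rho$. Then $D=\rho m|t|$.

For the second, take $q_l=(0,1)$, $w_l=0$, relative features $\pm1$, and multiplicative weight $t$ with zero bias. Since $\mathbf R_{\rm mul}$ is the Softplus of a linear layer, $D=\sqrt m\,(\operatorname{Softplus}(t)+\operatorname{Softplus}(-t))$. No branch changes as $t$ varies.

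In both cases $y(0)>y(1)=y(-1)$. The same holds for $\operatorname{GeLU}(2+y)$, because GeLU is strictly increasing on $(0,\infty)$. ∎

The original theorem must therefore be read cellwise and with $\mathbf R_{\rm mul}$ fixed. The next example, in the spirit of Auer et al. (1996), shows that our training-set theorem depends on the architecture.

**Theorem B.2.** *There are four rows with distinct unit queries, two keys each, and a linear loss for which a softmax dot-product head with fixed values has a spurious valley at every score width.*

*Proof.* Take queries $e_1,-e_1,e_2,-e_2\in\mathbb R^2$, keys $\pm e_1$ and values $\pm1$. Then $y_i=\tanh g(x_i)$. The affine function $g$ depends continuously on the weights and can be arbitrary.

Let $\ell=\frac54y_1+y_2-y_3-y_4$ and $t=(g(x_1),g(x_2),-g(x_3),-g(x_4))$. The vector $t$ ranges over $\sum_it_i=0$, and

$$\mathcal L=\sum_i\tanh t_i+\tfrac14\tanh t_1.$$

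Suppose two entries are nonnegative, with sum $2s$. One of them is at least $s$, and one of the other two is at least $-s$. Hence $\sum_i\tanh t_i>-1$ and $\mathcal L>-5/4$. On $\{\mathcal L<-5/4\}$, one entry is therefore positive and three are negative. The index of the positive entry is constant on each component.

If that index is $1$, some other entry is at least $-t_1$, so $\mathcal L>-2$. Such a component exists, since $t=(3s,-s,-s,-s)$ gives $\mathcal L\to-7/4$ as $s\to\infty$. But $t=(-s,3s,-s,-s)$ gives $\mathcal L\to-9/4$. ∎

### B.2 Arcwise Pseudoconvexity of SFT

We begin by recovering the cellwise result, now for whole rows and sampled keys.

**Proposition B.3.** *Take one row, one head and a pseudoconvex $\ell$. With $\rho$ and $c$ fixed, $\mathcal L$ is pseudoconvex on each cell, jointly in the query, key and additive relative weights. If the leak has a single Softplus term, $\mathcal L$ is also pseudoconvex in the leaky weights.*

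*Proof.* On a cell, $\Phi=N/Z$ with $N$ and $Z$ affine and $Z>0$. Differentiating gives

$$D\Phi(\theta)(\theta'-\theta)=\frac{Z(\theta')}{Z(\theta)}\big(\Phi(\theta')-\Phi(\theta)\big).$$

In the leaky weights, $\Phi$ is a fixed vector times a function of one affine form, and that function has negative derivative. The left side is then again a positive multiple of $\Phi(\theta')-\Phi(\theta)$. The chain rule and the pseudoconvexity of $\ell$ give both claims. ∎

The global theorem rests on two lemmas.

**Lemma B.4 (moment matching).** *For vectors $\bar z_1,\dots,\bar z_k$ there is a constant $C$ with the following property. For all continuous nondecreasing $\phi_j:\mathbb R\to\mathbb R$ and all $s\in\mathbb R^k$, the set*

$$\mathcal U=\Big\{u:\sum_j\phi_j(\langle u,\bar z_j\rangle)\bar z_j=\sum_j\phi_j(s_j)\bar z_j\Big\}$$

*is convex and contains a point of norm at most $C\|s\|_\infty$.*

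*Proof.* The function

$$\Psi(u)=\sum_j\int_{s_j}^{\langle u,\bar z_j\rangle}\big(\phi_j(t)-\phi_j(s_j)\big)\,dt$$

is nonnegative, convex and $C^1$. Its set of critical points is $\mathcal U$, which is therefore convex.

Work in an orthonormal basis of the span of the $\bar z_j$, so that the matrix $\mathbf Z$ with rows $\bar z_j$ has full column rank. For $\delta>0$, the coercive function $\Psi(u)+\frac\delta2\|\mathbf Zu-s\|^2$ has a minimizer $u_\delta$. By monotonicity, there are $\mu_j\ge0$ with

$$\phi_j(\langle u_\delta,\bar z_j\rangle)-\phi_j(s_j)=\mu_j\big(\langle u_\delta,\bar z_j\rangle-s_j\big).$$

The first-order condition is thus $\mathbf Z^\top\mathbf D\mathbf Zu_\delta=\mathbf Z^\top\mathbf Ds$, where $\mathbf D=\operatorname{diag}(\mu_j+\delta)$. Cramer's rule and the Cauchy–Binet formula give

$$u_\delta=\frac{\sum_J\lambda_J\mathbf Z_J^{-1}s_J}{\sum_J\lambda_J},\qquad\lambda_J=(\det\mathbf Z_J)^2\prod_{j\in J}(\mu_j+\delta)>0,$$

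where $J$ runs over the row sets of invertible square submatrices of full size. Hence $\|u_\delta\|\le C\|s\|_\infty$ with $C=\max_J\|\mathbf Z_J^{-1}\|_{\infty\to2}$. Any limit point as $\delta\to0$ satisfies $\nabla\Psi=0$. ∎

Below, *definable* refers to $\mathbb R_{\rm an}$, the real field with restricted analytic functions. This structure is o-minimal (van den Dries, 1986). By the monotonicity theorem (van den Dries, 1998, Chapter 3), a bounded definable function on an interval is continuous off a finite set and has one-sided limits everywhere.

**Lemma B.5 (steering).** *For finitely many $i,j$, let $\phi_{ij}(t,s)$ and $\alpha_{ij}(t)$ be continuous and definable for $t\in[0,T]$ and $s\in\mathbb R$. Suppose that $\phi_{ij}$ is nondecreasing in $s$ and that, for some $B>0$,*

$$\phi_{ij}(t,-B)\le\alpha_{ij}(t)\le\phi_{ij}(t,B),\qquad\phi_{ij}(0,0)=\alpha_{ij}(0).\tag{3}$$

*Then there is a continuous path of pairs $(t,(u_i)_i)$ starting at $(0,0)$, with $t$ nondecreasing from $0$ to $T$, along which*

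$$\sum_j\phi_{ij}(t,\langle u_i,\bar z_{ij}\rangle)\bar z_{ij}=\sum_j\alpha_{ij}(t)\bar z_{ij},\qquad\|u_i\|\le CB\quad\text{for all }i.\tag{4}$$

*The constant $C$ depends only on the keys. If also $\phi_{ij}(T,0)=\alpha_{ij}(T)$ for all $i,j$, the path can end at $(T,0)$.*

*Proof.* Let $C$ be the largest of the constants from Lemma B.4. The set $\mathcal G$ defined by (4) is compact and definable. By (3) and the intermediate value theorem, $\alpha_{ij}(t)=\phi_{ij}(t,s_{ij})$ for some $|s_{ij}|\le B$. Lemma B.4 then shows that every fiber $\mathcal G_t$ is nonempty and convex.

The point $u(t)$ of least norm in $\mathcal G_t$ is a bounded definable function of $t$. It has finitely many discontinuities, and its one-sided limits lie in $\mathcal G$. Follow its graph, and at each discontinuity join the two limits by a segment in the convex fiber. In the same way, join $0$ to $u(0+)$ and, under the last hypothesis, $u(T-)$ to $0$. ∎

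**Theorem B.6.** *Consider an SFT layer with any number of heads and arbitrary keys.*

*(a) If $r=1$ and $m\ge1$, then $\Phi(\Theta)=\mathcal Y$ and the layer is arcwise pseudoconvex.*

*(b) The same holds if the queries are separated and $m\ge r(k+1)+1$.*

*(c) Suppose the queries are separated and each head has $r+1$ idle coordinates at $\theta^0$. For every $y\in\mathcal Y$, a chord path joins $\theta^0$ to a point with output $y$. In particular, $\Phi(\Theta)=\mathcal Y$ whenever $m\ge r+1$.*

*All statements remain true if any entries of $\omega$ are frozen.*

*Proof.* We apply Lemma B.5 to all heads at once and suppress the head index. Let $P^0$ be the attention probabilities at $\theta^0$. There are two tasks:

- **Task I:** reach a given $\theta^1$. Let $P^1$ be its attention probabilities.
- **Task II:** reach a given output $y\in\mathcal Y$. Let $P^1$ represent $y$ as in the definition of $\mathcal Y$, and put $\theta^1=\theta^0$.

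Let $\theta^\lambda$, $\omega^\lambda$ and $P^\lambda$ be the linear interpolations for $\lambda\in[0,1]$, and set

$$\alpha_{ij}^\lambda=\frac{c_i(\omega^\lambda)P_{ij}^\lambda}{1-\sum_{j'}P_{ij'}^\lambda}\ge0.$$

These functions are continuous and definable. We have $\alpha^0=a(\theta^0)$, and in Task I also $\alpha^1=a(\theta^1)$. By (1),

$$\omega=\omega^\lambda\ \text{ and }\ M_i=\sum_j\alpha_{ij}^\lambda\bar z_{ij}\quad\Longrightarrow\quad y_i=\sum_jP_{ij}^\lambda v_{ij}.\tag{5}$$

A path satisfying the left side, with $\lambda$ nondecreasing from $0$ to $1$, is therefore a chord path. All our paths keep $\omega$ on the segment $[\omega^0,\omega^1]$, which gives the last assertion of the theorem.

**Part (a).** Drop the row index. Starting from $\theta^\lambda$, subtract $\eta$ from every query bias and add $u$ to every $w_l$. The weight of key $j$ becomes $\phi_j^{\lambda,\eta}(\langle u,\bar z_j\rangle)$, where

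$$\phi_j^{\lambda,\eta}(s)=\Big(\rho_j(\omega^\lambda)\sum_l\max\big(\langle q_l^\lambda,\bar x\rangle-\eta,\ \langle w_l^\lambda,\bar z_j\rangle+s\big)+\beta_j(\omega^\lambda)\Big)_+.$$

This is nondecreasing in $s$ and nonincreasing in $\eta$. On $\lambda\in[0,1]$, all coefficients are bounded and $\rho_j$ is bounded away from zero. Hence, for large $B$ and every $\lambda$,

$$\phi_j^{\lambda,B}(-B)=0\le\alpha_j^\lambda\le\phi_j^{\lambda,B}(B).$$

Let $(\lambda,\eta)$ travel along the polygon $(0,0)\to(0,B)\to(1,B)\to(1,0)$, omitting the last leg in Task II. The display gives the inequalities in (3) on the middle leg. On the outer legs,

$$\phi_j^{\lambda,\eta}(-B)\le\phi_j^{\lambda,0}(0)=\alpha_j^\lambda\le\phi_j^{\lambda,B}(B)\le\phi_j^{\lambda,\eta}(B).$$

Lemma B.5 and (5) give a chord path from $\theta^0$. It ends at $\theta^1$ in Task I, and at output $y$ in Task II.

**Part (c).** We solve both tasks when the same $r+1$ coordinates are idle at $\theta^0$ and $\theta^1$. Put

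$$\phi_{ij}(\lambda,s)=\big(\rho_{ij}(\omega^\lambda)(S_{ij}(\theta^\lambda)+s)+\beta_{ij}(\omega^\lambda)\big)_+.$$

Condition (3) holds for large $B$. Set $R=CB\max_{i,j}\|\bar z_{ij}\|$.

First replace the idle coordinates by $t\Gamma_R(0)$, with $t$ rising from $0$ to $1$. By (2), no score changes. Next follow the path of Lemma B.5, using $\Gamma_R(u)$ in these coordinates and $\theta^\lambda$ elsewhere. By (2), (4) and (5), this is a chord path, and it completes Task II. In Task I, end at $u=0$ and shrink $\Gamma_R(0)$ back to zero.

**Part (b).** It remains to join any $\theta$, at constant scores, to a point whose last $r+1$ coordinates are idle.

Let $S^{(l)}$ be the contribution of coordinate $l$ to the scores, a vector with at most $rk$ entries. If more than $rk$ coordinates are not idle, they satisfy a relation $\sum_l\gamma_lS^{(l)}=0$. After a change of sign and scale, $\max_l\gamma_l=1$. Multiply coordinate $l$ by $1-t\gamma_l\ge0$ for $t\in[0,1]$. The scores stay constant, and at least one more coordinate becomes idle. Repeat until at most $rk$ coordinates are not idle.

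If one of the last $r+1$ coordinates is not idle, then one of the first $m-r-1\ge rk$ is idle. Transfer the weights $\xi$ of the former to the latter along $((1-t)\xi,t\xi)$. This also preserves the scores, and finitely many transfers finish the proof. ∎

**Corollary B.7.** *Assume case (a) or (b), and let $\ell$ be continuous.*

1. *The components of $\{\mathcal L<\gamma\}$ are exactly the preimages of the components of $\{y\in\mathcal Y:\ell(y)<\gamma\}$. Thus $\mathcal L$ has a spurious valley if and only if $\ell|_{\mathcal Y}$ does.*
2. *If $\ell$ is quasiconvex, every sublevel set of $\mathcal L$ is path-connected. For all $\theta$ and $y\in\mathcal Y$, a path of nonincreasing loss leads from $\theta$ to loss at most $\ell(y)$.*

*The last assertion also holds from the point $\theta^0$ in case (c).*

*Proof.* A component of a relatively open subset of $\mathcal Y$ is polygonally connected. Given a polygon in it, choose preimages of the vertices and join them by chord paths. The preimage of the component is therefore path-connected. Continuity and surjectivity of $\Phi$ give the first statement.

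If $\ell$ is quasiconvex, the loss on a chord path never exceeds the larger endpoint value. Moreover, on a segment $\ell$ is nonincreasing up to any of its minimizers there. Follow a chord path towards $y$ and stop at such a minimizer. ∎

This covers both activations of the original theorem. With $\varphi$ the standard normal density,

$$\operatorname{GeLU}'(s)=\varphi(s)\Big(s+\int_0^\infty e^{st-t^2/2}\,dt\Big).$$

The second factor is strictly increasing. Hence GeLU is pseudoconvex, and so is its composition with any affine function.

### B.3 Gradient Analysis

Call $\theta$ **stationary** if all one-sided directional derivatives of $\mathcal L$ there are nonnegative. If every argument of the outer ReLU is negative, the loss is locally constant. Global optimality therefore requires some keys to be active.

**Theorem B.8.** *Let $\ell$ be pseudoconvex and let $\theta$ be stationary. Assume one of the following.*

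1. *There is one row. Call key $j$ live if $a_j>0$ and $\langle w_l,\bar z_j\rangle>\langle q_l,\bar x\rangle$ for some $l$.*
2. *The queries are separated and each head has $r+1$ idle coordinates. Call key $j$ of row $i$ live if $a_{ij}>0$.*

*If, in every row and head, the live values have the same affine hull as all values, then $\theta$ is a global minimizer.*

*Proof.* Fix a row and a head, with output $y$ and denominator $Z=c+\sum_ja_j$. Let $g$ be the corresponding block of $\nabla\ell$. Values are affine in the keys, so there is a vector $u$ with

$$\langle u,\bar z_j\rangle=\nu_j:=\langle g,v_j-y\rangle\quad\text{for all }j.$$

Tilt this row by $-tu$, using Section 4.2 in the first case and (2) in the second. No other output changes. At $t=0+$ we have $\dot a_j=-\lambda_j\nu_j$, where $\lambda_j\ge0$, and $\lambda_j>0$ for live keys. Since $\dot y=Z^{-1}\sum_j\dot a_j(v_j-y)$,

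$$\dot{\mathcal L}=-\frac1Z\sum_j\lambda_j\nu_j^2.$$

Stationarity forces $\nu_j=0$ on live keys. The affine hull assumption extends this to all keys. Then $0=\sum_ja_j\nu_j=c\langle g,y\rangle$, so $\langle g,y\rangle=0$ and $\langle g,v_j\rangle=0$ for all $j$.

Summing over rows and heads gives $\langle\nabla\ell(\Phi(\theta)),y'-\Phi(\theta)\rangle=0$ for every $y'\in\mathcal Y$. Pseudoconvexity completes the proof. ∎

### B.4 Optimality of the Width

**Theorem B.9.** *Let $m\ge2$. Take either $r=2$ and $g=1$, or $r=4g$ with $1\le g\le m$. There are $r$ rows on the unit sphere of $\mathbb R^3$, with distinct queries and at most $16\lceil m/g\rceil+2$ keys each, and a square loss with the following property. For one head of width $m$, we have $\inf\mathcal L=0$, but $\mathcal L>0.9$ on some component of a strict sublevel set. Every query is one of its own keys, and all of $\theta$ is trainable.*

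*Proof.* We place keys on the kinks of a reference score, so that any deformation other than rescaling has a positive first-order cost. Mirror-image rows cancel the other first-order terms.

**Step 1: Loss and reduced parameters.** Set the relative features to zero, so that $\rho$ and $\beta$ are common to all pairs. Use values $U\bar z=(1-z[3],1+z[3])$. Each row has a sign $\sigma_i=\pm1$ that selects one output entry, and

$$f_i=\sum_jP_{ij}(1-\sigma_iz_{ij}[3]),\qquad\mathcal L=\frac1r\sum_i(2-f_i)^2.$$

The queries will lie in $E=\mathbb Re_3$ if $r=2$, and in $E=\mathbb R^3$ otherwise. Absorb $\rho$ into the weights and pull the query biases out of the maxima. The argument of the outer ReLU becomes

$$A_\xi(x,z)=b+\sum_l\max(\langle p_l,x\rangle,\kappa_l(z))=b^x+\sum_l\big(\kappa_l^x(z)\big)_+.$$

Here $p_l\in E$, each $\kappa_l$ is affine, $b^x=b+\sum_l\langle p_l,x\rangle$ and $\kappa_l^x=\kappa_l-\langle p_l,x\rangle$. The map $\theta\mapsto\xi=(b,(p_l,\kappa_l)_l)$ is continuous, and it is onto for each fixed $\omega$.

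Put $D_i=\sum_ja_{ij}$ and $N_i=\sigma_i\sum_ja_{ij}z_{ij}[3]$. Where all $D_i>0$, define

$$\mathcal F(\xi)=\frac1r\sum_i\Big(1+\frac{N_i}{D_i}\Big)^2\le4.$$

This function is invariant under positive scaling. Since $f_i=(D_i-N_i)/(D_i+c_i)$ and $|N_i|\le D_i$,

$$\mathcal L\ge\mathcal F,\qquad\mathcal L\to\mathcal F(\xi)\ \text{ along }t\xi\text{ as }t\to\infty\text{ with }\omega\text{ fixed}.\tag{6}$$

**Step 2: Reference point and pins.** Let $t_l=l/(4m)$. Define $\xi^*$ by

$$b^*=-\tfrac12,\qquad p_l^*=0,\qquad\kappa_l^*(z)=\frac{z[1]-t_l}{m-1}\quad(l<m),\qquad\kappa_m^*(z)=z[2].$$

Its score is $A^*(z)=-\frac12+G(z[1])+z[2]_+$, where $G(s)=\frac1{m-1}\sum_{l<m}(s-t_l)_+$. Note that $(s-\frac14)_+\le G(s)\le s_+$.

To each $l\in[m]$ attach four **pins** on the open upper hemisphere, specified by their first two entries:

- Three *hinge pins*. For $l<m$ they are $(t_l,0.6)$, $(t_l,0.7)$, $(t_l,0.8)$. For $l=m$ they are $(0.8,0)$, $(0.85,0)$, $(0.9,0)$. At these points $A^*>0$, and only $\kappa_l^*$ vanishes.
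- One *zero pin* $(s_l,\frac12-G(s_l))$, with $s_l=(2l-1)/(8m)$. Here $A^*=0$, and no $\kappa_{l'}^*$ vanishes.

Write $\check z$ for the reflection of $z$ in the equator. Reflection preserves $A^*$ and every $\kappa_l^*$.

**Step 3: Data.** If $r=2$, use the query pair $(x^+,x^-)=(-e_3,e_3)$. Otherwise choose four affinely independent unit vectors near $e_3$, all different from $e_3$ and with $A^*<0$, and split them into two pairs. In both cases the differences of the queries span $E$. Repeated queries will be made distinct in Step 6.

Partition $[m]$ into $g$ nonempty blocks of size at most $\lceil m/g\rceil$. For each query pair and each block, create two rows.

The first has sign $+$ and query $x^+$. For each pin $z$ of the block, it receives two copies of $z$. It also receives the two points $z^{\pm\delta}$ of the lower hemisphere whose first entries are $(z[1],z[2])\pm(\delta,\delta)$, for a small $\delta>0$.

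The second has sign $-$, query $x^-$, and the reflections of these keys.

Finally, give each row its own query and the pole $-\sigma_ie_3$ as keys. These two keys have $A^*<0$, so their weights vanish near $\xi^*$.

**Step 4: First variation.** Let $\zeta=(b,(p_l,\kappa_l)_l)$ now denote a direction at $\xi^*$. For a pin or reflected pin $z$, define linear forms in $\zeta$ by

$$J_{x,z}=b^x+\sum_{l:\,\kappa_l^*(z)>0}\kappa_l^x(z),\qquad(\Lambda_{x,z},\pi_{x,z})=\begin{cases}(J_{x,z},\ \kappa_l^x(z))&\text{at a hinge pin of }l,\\(0,\ J_{x,z})&\text{at a zero pin.}\end{cases}$$

The weight of key $z$ has directional derivative $\Lambda_{x,z}+(\pi_{x,z})_+$. The keys $z^{-\delta}$ and $z^{+\delta}$ lie strictly on opposite sides of the same kink. Their derivatives are linear forms, which tend as $\delta\to0$ to $\Lambda_{x,\check z}$ and $\Lambda_{x,\check z}+\pi_{x,\check z}$, respectively.

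Using $2\pi_+=|\pi|+\pi$, the contribution of a pin $z$ to $\dot N_i$ in a row of sign $+$ tends to

$$z[3]\big(|\pi_{x^+,z}|+\Delta_z\big),\qquad\Delta_z=2(\Lambda_{x,z}-\Lambda_{x,\check z})+(\pi_{x,z}-\pi_{x,\check z}).$$

The form $\Delta_z$ is a combination of the differences $\kappa_l(z)-\kappa_l(\check z)$, so it does not depend on $x$. The contribution in the mirror row tends to $z[3]\big(|\pi_{x^-,\check z}|-\Delta_z\big)$.

At $\xi^*$ we have $N_i\to0$ and $D_i\to D_i^*=4\sum_zA^*(z)>0$, summed over the pins of the block. Mirror rows have the same $D_i^*$, and $\dot D_i$ stays bounded for unit $\zeta$. The terms $\Delta_z$ therefore cancel. Thus $\mathcal F(\xi^*)\to1$ and, uniformly over unit $\zeta$,

$$\dot{\mathcal F}(\zeta)\longrightarrow\frac2r\sum_{i:\,\sigma_i=+1}\frac1{D_i^*}\sum_{z\text{ pin of row }i}z[3]\big(|\pi_{x^+,z}(\zeta)|+|\pi_{x^-,\check z}(\zeta)|\big).\tag{7}$$

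**Step 5: The limit (7) vanishes only on $\mathbb R\xi^*$.** Suppose it vanishes at $\zeta$, and fix a query $x$. The blocks cover $[m]$, so $\pi_{x,z}(\zeta)=0$ at all pins or at all reflected pins.

The three hinge pins of $l$ are distinct points of a circle in the plane $\{\kappa_l^*=0\}$, and so are their reflections. They affinely span that plane. Hence $\kappa_l^x=\lambda_l\kappa_l^*$ for some scalar $\lambda_l$.

At the zero pin of index $j$, subtract $\lambda_mA^*(z)=0$ from $J_{x,z}=0$ to obtain

$$(b^x-\lambda_mb^*)+\sum_{l<j}(\lambda_l-\lambda_m)\frac{s_j-t_l}{m-1}=0,\qquad j=1,\dots,m.$$

This system is triangular with nonzero diagonal. It gives $b^x=\lambda_mb^*$ and $\lambda_l=\lambda_m$ for all $l$.

The scalar $\lambda_m$ is the coefficient of $z[2]$ in $\kappa_m$, so it is independent of $x$. Consequently $\langle p_l,x\rangle=\kappa_l-\lambda_m\kappa_l^*$ is the same for all queries. Their differences span $E$, so $p_l=0$ and $\zeta=\lambda_m\xi^*$.

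**Step 6: The valley.** By Step 5 and compactness, we can fix $\delta$ and $c_0>0$ such that $\mathcal F(\xi^*)>0.9$ and $\dot{\mathcal F}(\zeta)\ge c_0\|\zeta\|$ for all $\zeta\perp\xi^*$. Near $\xi^*$, $\mathcal F$ is a smooth function of piecewise linear functions, so

$$\mathcal F(\xi^*+\zeta)=\mathcal F(\xi^*)+\dot{\mathcal F}(\zeta)+O(\|\zeta\|^2).$$

There is therefore a closed ball $\mathcal B$ about $\xi^*$ in the hyperplane $\xi^*+(\xi^*)^\perp$, with relative boundary $\partial\mathcal B$, such that

$$D_i>0\ \text{ and }\ \mathcal F>0.9\ \text{ on }\mathcal B,\qquad\min_{\partial\mathcal B}\mathcal F>\mathcal F(\xi^*).$$

These strict inequalities on compact sets survive small changes of the data. If $r=4g$, move each query and its copy among the keys slightly along the sphere, so that all queries are distinct.

Choose $\gamma$ strictly between $\mathcal F(\xi^*)$ and $\min_{\partial\mathcal B}\mathcal F$. Let $\mathcal C$ be the open cone over $\mathcal B\setminus\partial\mathcal B$. Its boundary consists of the origin, where $\mathcal L=4>\gamma$, and the rays through $\partial\mathcal B$, where $\mathcal L>\gamma$ by (6).

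Also by (6), some $\theta$ with $\xi=t\xi^*$ has $\mathcal L(\theta)<\gamma$. Its component in $\{\mathcal L<\gamma\}$ must map into $\mathcal C$. On that component, $\mathcal L\ge\mathcal F>0.9$.

**Step 7: The infimum.** Choose $\eta<1$ larger than $|z[3]|$ for every key other than a pole. Take $\kappa_1=t(z[3]-\eta)$ and $\kappa_2=t(-z[3]-\eta)$, and set all other reduced parameters to zero. Each row then attends only to its own pole. As $t\to\infty$, every $f_i$ tends to $2$, and $\mathcal L\to0$. ∎

*Proof of Theorem 4.3.* The case $r=1$ and the upper bound follow from Corollary B.7.

For the lower bound, take $g=\max(1,\lfloor r/4\rfloor)\ge r/7$ and $m=g\lfloor(k-2)/16\rfloor$. For $k\ge34$ we have $\lfloor(k-2)/16\rfloor\ge\max(2,k/32)$, so $m\ge rk/224$. Apply Theorem B.9, with two rows if $g=1$ and with $4g$ rows otherwise. It gives a spurious valley at width $m$, with at most $r$ rows and at most $k$ keys per row. Hence $m^*(r,k)>rk/224$. ∎
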